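# The Communication Cost of Distributed Stability Assessment in Structure-Preserving Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gholami and Sun certify small-signal stability of the lossy, fixed-voltage structure-preserving model by a test that each generator runs alone. We show that, for generators behind transient reactances, the bound in this test can be doubled and no larger constant is valid. We then study the cost of going further, when generators may exceed the doubled bound by a fixed factor. Two areas joined by one tie line must reject every unstable system, and must certify every system that stays stable when the inertia and damping of its $k$ generators vary by a factor $1+\eta$. The network has at most $N$ buses and $O(\log N)$-bit data. For every fixed $\eta$, however large, the areas must exchange $2^{\Omega(k)}\log N$ bits in the worst case, once $k$ is large and $N\ge C^k$. For small $\eta$ and $N\ge\eta^{-Ck}$, they must exchange $(c/\eta)^{2k}/\log(1/\eta)$ bits, even with randomization or a fully informed coordinator. The exponent $2k$ is exact: for $\eta\le1$, one message of $(C/\eta)^{2k}\log^3(N/\eta)$ bits suffices. The hard networks have arbitrarily small R/X ratios and bus angles, and some of their load buses have negative net demand.

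## I. Introduction

### A. Motivation

An interconnected grid is run by operators who each know only a part of it. The certificate of Gholami and Sun [1] suits this setting, because it needs no exchange of data and its cost per generator does not depend on the size of the grid. It is only a sufficient condition, however, and [1] names tighter certificates as a direction for further work.

A natural goal is a certificate of *bounded conservatism*, one that accepts every system whose stability margin exceeds a prescribed value. This paper asks how much communication that goal requires.

### B. Related works

The structure-preserving model is due to Bergen and Hill [3]. The certificate of [1] adapts to it a Gershgorin argument for the lossy swing equation [2]. Decentralized sufficient conditions for richer device models appear in [4], [5]. For lossless inverter networks, [6] gives an exact criterion and uses it to quantify the conservatism of local tests.

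The closest work is that of Peng and Liu [7]. They characterize the best certificate obtainable from a given report, and they use indistinguishable stable and unstable systems as witnesses of impossibility. Their information budget ranges over a prescribed finite family of reports. Here the messages are arbitrary and may be interactive, the budget is counted in bits, and we determine its growth rate. We know of no published bounds of this kind for the structure-preserving model.

Several tools are borrowed. The lower bounds use fooling sets [8], the gap-$\ell_\infty$ theorem [9], Erlang's method of stages, and the Salem–Zygmund estimate [11]. Amplification along a cascade is familiar from vehicle strings [10]. The upper bound combines Maurey's sampling argument [12] with the doubling idea of Kitaev's phase estimation [13]. Lemma 1 is a passivity estimate together with a sector bound of Dmitriev–Dynkin type [14].

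### C. Main results and paper outline

We first find the best constant in the test of [1], which is twice the published one. Our main result concerns generators that may exceed this threshold by any fixed factor. In sufficiently large networks, every scheme of bounded conservatism then needs a number of bits exponential in the number of generators. This holds even if the second area contains only load buses and is attached by a single line. An upper bound with the same power of the margin shows that the number of load buses contributes only a polylogarithmic factor.

Section II defines the model and the schemes. Section III states the results, Section IV illustrates the mechanism, and Section V concludes. The proofs are in the Appendix.

## II. Power system model

### A. Structure-preserving model

Let $\mathcal G$ and $\mathcal L$ be the generator and load buses of an $n$-bus network. The model is

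$$
\begin{aligned}
m_i\ddot\delta_i+d_i\dot\delta_i&=P_{m_i}-P_{e_i}, && i\in\mathcal G,\\
d_i\dot\delta_i&=-P_{d_i}-P_{e_i}, && i\in\mathcal L,
\end{aligned}
\tag{1}
$$

where $P_{e_i}=\sum_jV_iV_jY_{ij}\cos(\theta_{ij}-\delta_i+\delta_j)$, the voltage magnitudes are constant, and $m_i,d_i>0$. Net demands $P_{d_i}$ may have either sign.

### B. Equilibrium points

Fix an equilibrium $\delta^*$. For $i\ne j$, define the weights

$$w_{ij}=V_iV_jY_{ij}\sin(\theta_{ij}-\delta_i^*+\delta_j^*).$$

The Jacobian $L$ of $P_e$ has entries $L_{ij}=-w_{ij}$ and $L_{ii}=\sum_{j\neq i}w_{ij}=-Q_i-V_i^2B_{ii}$. Here $Q_i$ is the reactive injection and $B_{ii}$ is the self-susceptance.

**Assumption 1.** The network is connected, and $w_{ij},w_{ji}>0$ on every line. Each generator bus $i$ has exactly one neighbor $i^+$, its terminal bus, which is a load bus.

Positivity of the weights is the angle assumption of [1]. The last sentence expresses the convention of [1] that a generator bus is an internal bus behind a transient reactance. Assumption 1 is in force throughout.

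Let $D=\operatorname{diag}(d_i)$, and let $M=\operatorname{diag}(m_i)$ with zeros at load buses. The eigenvalues of the linearization are the zeros of

$$\chi(s)=\det(s^2M+sD+L).$$

The zero at the origin is simple, because the principal cofactors of $L$ are positive. Write $\mathbb H=\{s:\operatorname{Re}s\ge0\}$. A system is *stable* if $\chi$ has no other zero in $\mathbb H$, and *unstable* if $\chi$ has a zero with positive real part. It is *$\eta$-stable* if it stays stable when the numbers $m_i,d_i$, $i\in\mathcal G$, are multiplied by independent factors in $[(1+\eta)^{-1},1+\eta]$.

Define the local index

$$\kappa_i=\frac{m_i\,(-Q_i-V_i^2B_{ii})}{d_i^2},\qquad i\in\mathcal G.$$

The certificate of [1] is the condition $\kappa_i\le1/2$ for all $i\in\mathcal G$.

For $0<\varphi<\pi/4$, call a system *$\varphi$-mild* if all $V_i=1$, all $\delta_i^*\in[0,\varphi]$, and every line has $0\le R/X\le\tan\varphi$.

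### C. Two-area assessment schemes

Let $N$ be a power of two. A system has *size at most $N$* if it has at most $N$ buses and all its line weights, dampings and inertias lie in $\{1/N,2/N,\dots,N\}$.

Let $\mathcal S(\kappa,k,N)$ be the class of such systems that have at most $k$ generators, satisfy $\kappa_i\le\kappa$, and consist of two areas joined by one tie line between load buses. Each area knows its own data and those of the tie line.

A scheme with *margin $\eta$* must accept every $\eta$-stable system of the class and reject every unstable one. We consider three kinds, and we place no limit on computation.

- In a *deterministic* scheme, the areas exchange messages and announce a verdict. The cost is the worst-case number of bits.
- In a *randomized* scheme, the areas also share random bits and may err with probability $1/3$.
- In an *advised* scheme, a coordinator who knows the whole system sends one message to both areas, and each checks it against its own data. Every $\eta$-stable system must have a message that both accept, and no unstable system may have one. The cost is the worst-case message length.

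A deterministic scheme is a special case of the other two, since its transcript can serve as advice.

## III. Main results: The price of a tighter certificate

We address three questions.

- **Q1.** What is the best constant in the local test?
- **Q2.** How much communication is necessary beyond that constant?
- **Q3.** How much is sufficient?

Theorem 1 answers Q1.

**Theorem 1.**

(i) *A system is stable if*

$$-Q_i-V_i^2B_{ii}\le\frac{d_i^2}{m_i}\qquad\forall i\in\mathcal G.\tag{2}$$

(ii) *Let $m,d,w>0$ satisfy $mw/d^2>1$. For every $\varphi$, there is an unstable $\varphi$-mild system whose only generator has inertia $m$, damping $d$ and $L_{ii}=w$.*

Thus no communication is needed when $\kappa\le1$. Theorem 2, our main result, answers Q2 for every $\kappa>1$.

**Theorem 2.** *Fix $\kappa>1$ and $\varphi$. The following bounds hold for schemes with margin $\eta$ on $\mathcal S(\kappa,k,N)$. They hold even if the system is known to be $\varphi$-mild and to have all its generators in area 1.*

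(i) *There is $c=c(\kappa)>0$ with the following property. For every $\eta>0$ there is $C=C(\kappa,\varphi,\eta)$ such that, if $k\ge C$ and $N\ge C^k$, every deterministic or advised scheme costs at least*

$$2^{ck}\log_2N\ \text{ bits.}$$

(ii) *There are $c,C,\eta_0>0$, depending only on $\kappa$ and $\varphi$, such that, if $k\ge1$, $0<\eta\le\eta_0$ and $N\ge\eta^{-Ck}$, every deterministic, advised or randomized scheme costs at least*

$$\frac{(c/\eta)^{2k}}{\log(1/\eta)}\ \text{ bits.}$$

Theorem 3 answers Q3. It does not require mildness, and both areas may contain generators.

**Theorem 3.** *For every $\kappa>1$ there is $C=C(\kappa)$ such that, for $k\ge1$, $N\ge2$ and $0<\eta\le1$, the class $\mathcal S(\kappa,k,N)$ has a deterministic scheme with margin $\eta$ and cost at most*

$$(C/\eta)^{2k}\log^3(N/\eta)\ \text{ bits.}$$

*The scheme accepts only stable systems, and it uses one message from area 2 to area 1 before the verdict. With $q$ tie lines, the bound is multiplied by $q^2$.*

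### A. The one-message scheme

Area 2 eliminates its interior load buses. Each resulting transfer function is a nonnegative multiple of the Laplace transform of a probability distribution. Area 2 describes each distribution, and some of its convolution powers, by short lists of sampled times. Area 1 accepts if every system consistent with the message is stable. This last step is an exhaustive search, so Theorem 3 bounds communication and not running time.

### B. Remarks on Theorem 2

The constant $c$ in part (i) does not depend on $\eta$. A scheme that only has to certify systems tolerating a thousandfold change in every generator's inertia and damping still needs exponentially many bits. This is so even if no generator violates (2) by more than one percent.

In terms of network size and margin, the results read as follows.

**Corollary 1.** *Fix $\kappa>1$.*

(i) *For every fixed $\eta>0$, deterministic and advised schemes need $N^{\Omega(1)}$ bits on systems of size at most $N$ with $O(\log N)$ generators.*

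(ii) *Fix $k$ and a sufficiently large constant $C$, and let $N$ be the least power of two above $\eta^{-Ck}$. For each of the three kinds of scheme, the optimal cost is $\eta^{-2k+o(1)}$ as $\eta\to0$.*

For (i), take $k=\lfloor\log N/\log C\rfloor$ in Theorem 2(i). For (ii), combine Theorems 2(ii) and 3.

Losses are essential, since a lossless system satisfying Assumption 1 is always stable. The bounds are worst-case statements. The hard networks contain long chains of load buses, some with negative net demand, and we do not claim that they resemble existing grids.

## IV. Illustrative example

We illustrate the mechanism by an exact calculation. Take a generator with $m=4$, $d=1$ and unit line weight, so that $\kappa_i=4$. Suppose its terminal bus has negligible damping and follows an upstream bus through a one-way link of unit weight. The transfer function from the upstream angle to the terminal angle is

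$$\gamma(s)=\frac{4s^2+s+1}{8s^2+2s+1},\qquad \gamma(\mathrm i/4)=1-\frac{\mathrm i}{2}.$$

This stage is stable for every positive inertia and damping. Yet a cascade of $k$ stages amplifies the frequency $1/4$ by $(5/4)^{k/2}$.

The impulse response of a load network is nonnegative. It can nevertheless carry $b$ tones with almost any choice of signs, if each has amplitude of order $(b\log b)^{-1/2}$. We let each area encode a sign pattern in this way, and we feed the difference of the two patterns through the cascade.

Equal patterns cancel, and the loop is then robustly stable. A single mismatch destabilizes the loop once the gain exceeds a constant multiple of $\sqrt{b\log b}$. For $\kappa=4$, any fixed margin and large enough $N$, Step 6 of Appendix C shows that advised schemes need $\Omega((5/4)^k/k)$ bits.

For small $\eta$, local feedback raises the gain of each stage to order $1/\eta$. The number of tones is about the square of the total gain, which explains the exponent $2k$.

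## V. Conclusions

For generators behind transient reactances, the constant in the certificate of [1] can be improved by exactly a factor of two. Beyond that threshold, bounded conservatism requires worst-case communication that is exponential in the number of generators and grows with the size of the network. For small margins and large networks, our bounds agree up to a factor $C^k$ and logarithms. It remains open whether the exponential bound persists when every load bus consumes power.

## Appendix: Proofs of Theorems 1–3

For $s\in\mathbb H\setminus\{0\}$, every principal submatrix of $sD+L$ is strictly diagonally dominant. Any set of load buses can therefore be eliminated by a Schur complement. We say that a subnetwork *contributes* to a bus equation the terms that remain there after its interior is eliminated.

### A. Comparison with the inertia-free model, and proof of Theorem 1(i)

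For $i\in\mathcal G$, put $w_i=L_{ii}$, $\tau_i=d_i/w_i$ and $T_i=m_i/d_i$. Let $\pi>0$ satisfy $\pi^\top L=0$, and let $\Pi=\operatorname{diag}(\pi)$. Give $\mathbb C^{\mathcal G}$ the norm $\|y\|^2=\sum_i\pi_iw_i|y_i|^2$. Let $E:\mathbb C^{\mathcal G}\to\mathbb C^n$ extend by zero, and let $(\nabla x)_i=x_i-x_{i^+}$. Define

$$W(s)=\nabla(sD+L)^{-1}sDE,\qquad K(s)=\operatorname{diag}\Big(\frac{\kappa_i}{1+T_is}\Big),\qquad \Delta=\det(I-WK).$$

**Lemma 1.** *For $s\in\mathbb H\setminus\{0\}$, we have $\chi(s)=0$ if and only if $\Delta(s)=0$. Moreover, $\|W(s)\|\le\min\{1,\,n\tau_{\max}|s|\}$.*

*Proof.* Dividing each generator row of $s^2M+sD+L$ by $1+T_is$ gives the matrix

$$sD+L-sDEK\nabla.\tag{3}$$

Its determinant is $\det(sD+L)\,\Delta(s)$. This proves the first claim.

Given $y$, put $x=(sD+L)^{-1}sDEy$ and $z=x-Ey$. Then $Wy=\nabla x$ and $sDz+Lx=0$. Multiplying the last equation by $z^*\Pi$ gives

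$$s\,z^*\Pi Dz+x^*\Pi Lx=\sum_{i\in\mathcal G}\pi_iw_i\bar y_i(\nabla x)_i.\tag{4}$$

The numbers $\pi_iw_{ij}$ form a circulation. In particular, $\pi_iw_i=\pi_{i^+}w_{i^+i}$ at each generator. Hence

$$\|\nabla x\|^2\le\tfrac12\sum_{i\ne j}\pi_iw_{ij}|x_i-x_j|^2=\operatorname{Re}x^*\Pi Lx\le\|y\|\,\|\nabla x\|,\tag{5}$$

and so $\|W\|\le1$.

Decompose the circulation into directed cycles. On a cycle of length $l$, the form $\sum_j\bar x_j(x_j-x_{j+1})$ is given by a normal matrix with eigenvalues $1-e^{2\pi\mathrm ij/l}$. The modulus of each eigenvalue is at most $1/\sin(\pi/l)\le n/2$ times its real part. Thus $|x^*\Pi Lx|\le\frac n2\operatorname{Re}x^*\Pi Lx$, and (4)–(5) give

$$|s|\,z^*\Pi Dz\le n\|y\|\,\|\nabla x\|.$$

The generator rows read $sd_iz_i=-w_i(\nabla x)_i$. Therefore $z^*\Pi Dz\ge\|\nabla x\|^2/(\tau_{\max}|s|^2)$, which gives the second bound. ∎

If all $\kappa_i\le1$, then $\|K(s)\|<1$ on $\mathbb H\setminus\{0\}$, so $\Delta(s)\ne0$. This proves Theorem 1(i).

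More generally, if all $\kappa_i\le\kappa$, then

$$\|WK\|\le\kappa\min\Big\{1,\ n\tau_{\max}|s|,\ \frac1{T_{\min}|s|}\Big\}.\tag{6}$$

### B. Load networks as delay lines, and proof of Theorem 1(ii)

Decrease $\varphi$ so that $\varrho=\cos2\varphi$ makes $1-\varrho$ a negative power of two. Implied constants in this subsection depend only on $\varphi$.

Consider a path of load buses $0,1,\dots,2r$ with unit voltages. Even buses have angle $0$, odd buses have angle $\varphi$, and interior buses have damping $d$.

- Line $(2j,2j+1)$ is lossless with $Y=1/\cos\varphi$. Both of its weights are $1$.
- Line $(2j+1,2j+2)$ has $Y=1$ and $\theta=\pi/2+\varphi$. Thus $R/X=\tan\varphi$, $w_{2j+1,2j+2}=1$ and $w_{2j+2,2j+1}=\varrho$.

In all constructions, we define the injections by the power flow equations, so that the chosen angles form an equilibrium.

**Lemma 2.** *Let $t=rd(3+\varrho)/(1-\varrho)$ and $s\in\mathbb H$, and suppose that $\epsilon=(1+|st|)^2/r$ is sufficiently small. Up to an error $O(\epsilon)$ in each coefficient, the path contributes $\frac{1-\varrho}2(x_0-e^{-st}x_{2r})$ to the equation of bus $0$ and nothing to that of bus $2r$.*

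*Proof.* Put $\sigma=sd=O(\epsilon)$ and $X_j=x_{2j}$, and assume $|X_0|,|X_r|\le1$. The interior equations are

$$(2+\sigma)x_{2j+1}=X_j+X_{j+1},\qquad(1+\varrho+\sigma)X_j=x_{2j+1}+\varrho x_{2j-1}.$$

They give

$$X_{j+1}+\varrho X_{j-1}=\big(1+\varrho+(3+\varrho)\sigma+\sigma^2\big)X_j.$$

The characteristic roots are $\lambda_+=1+\frac{3+\varrho}{1-\varrho}\sigma+O(\sigma^2)$ and $\lambda_-=\varrho+O(\sigma)$. Hence $\lambda_+^{-r}=e^{-st}+O(\epsilon)$ and $\lambda_-^r=O(\epsilon)$. Writing $X_j=c_+\lambda_+^{j-r}+c_-\lambda_-^j$, we obtain

$$c_+=X_r+O(\epsilon),\qquad c_-=X_0-e^{-st}X_r+O(\epsilon).$$

The two contributions are

$$X_0-x_1=\tfrac12(X_0-X_1)+O(\epsilon)=\tfrac{1-\varrho}2c_-+O(\epsilon),$$

$$\varrho(X_r-x_{2r-1})=\tfrac\varrho2(X_r-X_{r-1})+O(\epsilon)=O(\epsilon).\qquad∎$$

For a measure $\nu$ on $[0,\infty)$, write $\hat\nu(s)=\int e^{-st}\,d\nu(t)$.

**Lemma 3.** *Let $U,U'\ge1$ be powers of two, with $U$ sufficiently large. Let $\nu\ge0$ have mass at most $a\le U$ and first moment at most $U$. Let $i,j$ be load buses of angle $0$, possibly equal. There is a $\varphi$-mild load network, called a link, that contributes $ax_i-\hat\nu(s)x_j$ at $i$ and nothing else. The error in each coefficient is at most $1/U$ for $s\in\mathbb H$ with $1/U'\le|s|\le U$. The link has at most $U^{19}$ buses and size $(UU')^{O(1)}$.*

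*Proof.* Discard the part of $\nu$ beyond $t=U^3$, which has mass at most $U^{-2}$. Cut the rest into consecutive pieces of mass $U^{-6}$, and drop the remainder. Replace each piece by an atom in its support. The diameters of the pieces sum to at most $U^3$, so $\hat\nu$ changes by $O(U^{-2})$ in total.

Realize each atom by a path from $i$ to $j$ with $r=U^{11}$. Round its $d$ up to a positive multiple of $r^{-2}$, which changes the delay by $O(1/r)$. Then multiply its admittances and dampings by $2U^{-6}/(1-\varrho)$. There are at most $U^7$ paths, and by Lemma 2 their total error is $O(U\cdot U^8/r)=O(U^{-2})$.

Let $a'$ be $a$ minus the total mass of the atoms, rounded up to a positive multiple of $U^{-6}$. Join $i$ by a lossless line of weight $a'$ to a new leaf with angle $0$ and damping $U^4U'$. The leaf contributes $(a'+O(U^{-2}))x_i$. ∎

Now take a generator at angle $\varphi$, joined to a terminal at angle $0$ by a lossless line of weight $1$. It contributes $H(s)x_{i^+}$ to the terminal equation, where $H=z/(1+z)$ and $z=ms^2+ds$. For $a>0$, put

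$$\gamma(s)=\frac a{a+H(s)}=\frac{a(1+z)}{a+(a+1)z}.$$

For all $m,d>0$, both $H$ and $\gamma$ are analytic and bounded on $\mathbb H$. Also $\gamma(0)=1$ and $\gamma(\infty)<1$. For real $\omega\ne0$,

$$|\gamma(\mathrm i\omega)|>1\iff\operatorname{Re}\frac1{H(\mathrm i\omega)}=1-\frac m{m^2\omega^2+d^2}<-\frac1{2a}.$$

Let $d=1$, $m>1$ and $a>1/(2m-2)$. Then $G_0=\max_{\mathbb H}|\gamma|$ exceeds $1$ and is attained at some $\mathrm i\omega_0$ with $\omega_0>0$. Choose $\vartheta\ge0$ such that

$$\gamma(\mathrm i\omega_0)e^{-\mathrm i\omega_0\vartheta}=G_0.\tag{7}$$

*Proof of Theorem 1(ii).* After rescaling time and the equations, we may assume $w=d=1$ and $m>1$. Let $t=\vartheta+2\pi l/\omega_0$ and $s=\mathrm i\omega_0+\xi/t$. As the integer $l$ grows, $1-\gamma(s)e^{-st}$ tends to $1-G_0e^{-\xi}$ locally uniformly in $\xi$. The limit vanishes at $\xi=\ln G_0>0$. By Hurwitz's theorem, $a+H(s)-ae^{-st}$ has a zero with positive real part for some $t$.

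Attach both ends of a path with delay $t$, scaled by $2a/(1-\varrho)$, to the terminal. Give the terminal damping $1/r$, and let $r\to\infty$. Lemma 2 and Hurwitz's theorem show that the system is unstable for large $r$. ∎

### C. Proof of Theorem 2

All $k$ generators have nominal data $w=d=1$ and a fixed dyadic rational $m\in(1,\kappa]$. Fix $a,G_0,\omega_0,\vartheta$ as in (7). The *box* is the set of generator parameters allowed in the definition of $\eta$-stability. Write $H_i,\gamma_i$ for the functions of generator $i$ at a point of the box.

Constants $c,C$ may depend on $\kappa$, $\varphi$ and $\max\{\eta,1\}$. In particular, they are uniform for $\eta\le1$.

**Step 1: The amplifier.** Let $\bar G$ be the maximum of $|\gamma|$ over $\mathbb H$ and the box. Put

$$p=\frac1{(1+\eta)\bar G},\qquad \Gamma_i=\frac{(1-p)\gamma_i}{1-p\gamma_ie^{-s\vartheta}},\qquad\bar\Gamma=\frac{(1+\eta)\bar G}\eta.$$

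On $\mathbb H$ and throughout the box, the denominator of $\Gamma_i$ has modulus at least $\eta/(1+\eta)$. Hence $|\Gamma_i|\le\bar\Gamma$ and $|d\Gamma_i/ds|\le C\bar\Gamma^2$. Also $\Gamma_i(0)=1$. At the nominal parameters,

$$G:=|\Gamma_i(\mathrm i\omega_0)|=\frac{(1-p)G_0}{1-pG_0}\ge G_0.$$

The derivatives of $\gamma$ in $m$ and $d$ are bounded on $\mathbb H$, uniformly in the box. For $\eta\le1$, this gives $\bar G\le G_0(1+C\eta)$ and $1-pG_0\le C\eta$. Since $(1-p)G_0\ge G_0-1$, we get

$$c/\eta\le G\le\bar\Gamma\le C/\eta\qquad(\eta\le1).\tag{8}$$

Let $b\ge1$ be an integer. Call a quantity *moderate* if it is at most $(2\bar\Gamma)^{Ck}b^C$. The product $\Psi=\Gamma_1\cdots\Gamma_k$ has a moderate Lipschitz constant $S_0\ge1$ on $\mathbb H$, valid throughout the box. Put

$$S=16b^2S_0,\qquad u_0(s)=\frac1{1+S_0s},\qquad u(s)=\frac1{1+Ss}.$$

Since $|\Psi(s)|\le1+S_0|s|$, we have

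$$|\Psi u_0|\le\sqrt2,\qquad|\Psi u|\le\sqrt2\qquad\text{on }\mathbb H.\tag{9}$$

Let $\omega_l=\omega_0+l/(2bS_0)$ for $1\le l\le b$. Let $\nu_\pm$ have densities $e^{-t/S_0}(1\pm\cos\omega_0t)/(2S_0)$. Then $\hat\nu_++\hat\nu_-=u_0$, and

$$\hat\nu_+(s)=\tfrac12u_0(s)+\tfrac14u_0(s-\mathrm i\omega_0)+\tfrac14u_0(s+\mathrm i\omega_0).$$

At $s=\mathrm i\omega_l$, all three terms have positive real part, and the second has real part at least $1/5$. Therefore, at the nominal parameters,

$$|\hat\nu_+(\mathrm i\omega_l)|\ge\tfrac15,\qquad|\Psi(\mathrm i\omega_l)|\ge G^k-\tfrac12\ge\tfrac12G^k.\tag{10}$$

**Step 2: The private data.** Put $A=G^k/10^4$ and $g=\lceil\bar\Gamma^k/A\rceil$. Call $\alpha\in\mathbb R^b$ *admissible* if $|\sum_l\alpha_l\zeta^l|\le A$ whenever $|\zeta|=1$. In that case, $\psi_\alpha(t)=A^{-1}\sum_l\alpha_l\cos\omega_lt$ takes values in $[-1,1]$.

For admissible $\alpha,\beta$, let $f_1,f_2$ be the Laplace transforms of

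$$\frac{e^{-t/S}}{2S}\big(1+\psi_\alpha(t)\big),\qquad\frac{e^{-t/S}}{2S}\big(1-\psi_\beta(t)\big).$$

Both densities are nonnegative and have mass at most $1$. We have $f_1+f_2=u+v$, where

$$v(s)=\frac1{4A}\sum_l(\alpha_l-\beta_l)\big[u(s-\mathrm i\omega_l)+u(s+\mathrm i\omega_l)\big].$$

Any $s\in\mathbb H$ is at distance at least $1/(4bS_0)$ from all but at most one of the points $\pm\mathrm i\omega_l$. Each such distant point gives a value of $u$ with modulus at most $1/(4b)$. Hence

$$\sup_{\mathbb H}|v|\le\frac{3\|\alpha-\beta\|_\infty}{8A},\qquad\max_l|v(\mathrm i\omega_l)|\ge\frac{\|\alpha-\beta\|_\infty}{8A}.\tag{11}$$

**Step 3: The ideal loop.** Take load buses $0,1,\dots,k,h$ at angle $0$, where buses $1,\dots,k$ are the generator terminals. For a delay $\Theta$ chosen below, consider the equations

$$
\begin{aligned}
(a+H_i)x_i&=ape^{-s\vartheta}x_i+a(1-p)x_{i-1},\qquad 1\le i\le k,\\
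3x_h&=(f_1+f_2)x_h+x_k,\\
6x_0&=e^{-s\Theta}(3\hat\nu_+x_h+\hat\nu_-x_k).
\end{aligned}\tag{12}
$$

The first two lines give $x_k=\Psi x_0$ and $x_h=x_k/(3-u-v)$. The determinant of (12) is therefore

$$\mathcal D=6(3-u-v)\prod_{i=1}^k(a+H_i-ape^{-s\vartheta})\cdot(1-e^{-s\Theta}\Lambda),$$

where

$$\Lambda=\frac\Psi6\Big[u_0+\hat\nu_+\frac{u+v}{3-u-v}\Big].$$

On $\mathbb H$, we have $1\le|3-u-v|\le5$, and each factor in the product over $i$ has modulus at least $a/\bar\Gamma$. The function $\Lambda$ has a moderate bound and a moderate Lipschitz constant, because the derivative of each transform is bounded by the first moment of its measure.

*Suppose $\|\alpha-\beta\|_\infty\le1/g$.* Then $|\Psi v|\le1$ by (11). With (9), this gives

$$|\Lambda|\le(2\sqrt2+1)/6<2/3$$

on $\mathbb H$, throughout the box.

*Suppose $\|\alpha-\beta\|_\infty\ge1$.* At the nominal parameters, (9)–(11) give an index $l$ with

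$$6|\Lambda(\mathrm i\omega_l)|\ge\frac{G^k}2\cdot\frac15\cdot\frac15\cdot\frac1{8A}-2\sqrt2=25-2\sqrt2>18.$$

Choose $s_*$ with $e^{s_*\Theta}=\Lambda(\mathrm i\omega_l)$ and $|\operatorname{Im}s_*-\omega_l|\le\pi/\Theta$. Then $\operatorname{Re}s_*>1/\Theta$. Hence the disc $\{s=s_*+\xi/\Theta:|\xi|\le1\}$ lies in the open right half-plane. Its points are within a moderate multiple of $1/\Theta$ of $\mathrm i\omega_l$, and on it

$$e^{-s\Theta}\Lambda(s)=e^{-\xi}\,\Lambda(s)/\Lambda(\mathrm i\omega_l).$$

Fix a moderate $\Theta$, independent of $\alpha$ and $\beta$, so large that this expression is within $1/8$ of $e^{-\xi}$ and the disc is within $\omega_0/2$ of $\mathrm i\omega_l$. On $|\xi|=1$, we have $|1-e^{-\xi}|\ge3-e>1/4$. By Rouché's theorem, $1-e^{-s\Theta}\Lambda$ has a zero in the disc. Its modulus on the boundary circle is at least $1/8$.

In summary,

$$|\mathcal D|\ge\tfrac34(a/\bar\Gamma)^k\tag{13}$$

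holds on all of $\mathbb H$ in the first case, and on a circle around a zero of $\mathcal D$ in the second.

**Step 4: Realization.** Apart from the terms $H_ix_i$, the equations (12) are sums of $2k+5$ expressions of the form in Lemma 3. There are two for each terminal, three for bus $h$, and two for bus $0$.

Realize all of them by links in area 1, except for $x_h-f_2x_h$. Area 2 consists of a load bus $h'$ at angle $0$, together with the link for $x_{h'}-f_2x_{h'}$. Join $h$ and $h'$ by a lossless tie line of weight $U$. Give buses $0,\dots,k,h,h'$ the damping $U^{-2}$.

Consider $s\in\mathbb H$ with $1/U'\le|s|\le U$. Area 2 contributes $\frac{UF}{U+F}x_h$ with $F=1-f_2+O(1/U)$, and this coefficient is again $1-f_2+O(1/U)$. Eliminating all buses except $0,\dots,k,h$ therefore gives the matrix of (12), with total error $O(1/U)$ in each row. The absolute row sums of (12) are at most $C$. By multilinearity, the reduced determinant is within $C^k/U$ of $\mathcal D$. Fix a moderate $U$ that meets the hypotheses of Lemma 3 and makes this error smaller than the right side of (13).

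The number $n$ of buses now has a moderate bound that does not depend on $U'$. By (6), throughout the box, every zero of $\chi$ in $\mathbb H\setminus\{0\}$ satisfies $c/n\le|s|\le C$. For $U$ large enough and a suitable moderate $U'$, the range $1/U'\le|s|\le U$ contains both this region and the disc of Step 3. By (13) and Rouché's theorem,

$$
\begin{aligned}
\|\alpha-\beta\|_\infty\le1/g&\ \Longrightarrow\ \text{the system is }\eta\text{-stable},\\
\|\alpha-\beta\|_\infty\ge1&\ \Longrightarrow\ \text{the system is unstable}.
\end{aligned}\tag{14}
$$

The system is connected, $\varphi$-mild and of moderate size. Area 1 depends only on $\alpha$, area 2 depends only on $\beta$, and the tie line is fixed.

**Step 5: Proof of (i).** Let $\mathcal X$ be a set of admissible integer vectors. For each $\alpha\in\mathcal X$, an advised scheme has a message that both areas accept on input $(\alpha,\alpha)$. If distinct $\alpha,\beta$ shared this message, both areas would accept it on input $(\alpha,\beta)$, contradicting (14). The cost is therefore at least $\log_2|\mathcal X|-1$.

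Let $\mathcal X$ consist of the $0/1$ vectors with exactly $\lfloor A\rfloor$ ones. These are admissible, and $|\mathcal X|\ge(b/A)^{\lfloor A\rfloor}$ when $b\ge A$.

The size of the system is at most $(2\bar\Gamma)^{C_1k}b^{C_1}$ for some constant $C_1$. Take $b=\lfloor N^{1/(2C_1)}\rfloor$. If $N\ge C^k$ with $C$ large, then the size is at most $N$ and $b/A\ge N^{1/(4C_1)}$. Since $A\ge G_0^k/10^4$, for large $k$ the cost is at least

$$\frac{\lfloor A\rfloor}{4C_1}\log_2N-1\ \ge\ G_0^{k/2}\log_2N.$$

The number $G_0$ depends only on $\kappa$, so (i) follows.

**Step 6: Proof of (ii) for advised schemes.** Suppose that $A$ exceeds a large absolute constant, and take $b=\lfloor A^2/(20\ln A)\rfloor$. Fix $\alpha\in[-1,1]^b$, and let $\sigma_l$ be independent uniform signs.

The polynomial $\sum_l\sigma_l\alpha_l\zeta^l$ has derivative at most $b^2$ on the unit circle. Its maximum modulus is thus within $1$ of its maximum modulus on $7b^2$ equally spaced points. By Hoeffding's inequality for the real and imaginary parts, the vector $(\sigma_l\alpha_l)$ fails to be admissible with probability at most

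$$28b^2\exp\!\big(-(A-1)^2/(4b)\big)\le1/100.\tag{15}$$

In particular, at least $2^{b-1}$ sign vectors are admissible. By the argument of Step 5, the cost is at least $b-2$. This holds for every $\eta$ for which $A$ is large.

For $\eta\le\eta_0$ with $\eta_0$ small, (8) shows that $A$ is large for every $k\ge1$, and that

$$b\ge\frac{(c/\eta)^{2k}}{\log(1/\eta)},\qquad g\le C^k,\qquad\text{size}\le\eta^{-Ck}.\tag{16}$$

**Step 7: Proof of (ii) for randomized schemes.** We use the following theorem of [9]. Two parties hold $\xi,\xi'\in\{0,\dots,g\}^b$, with the promise that $\|\xi-\xi'\|_\infty\le1$ or $\|\xi-\xi'\|_\infty\ge g$. Deciding which case holds, with shared randomness and error at most $2/5$, takes $\Omega(b/g^2)$ bits.

Given such inputs, the parties draw shared signs and put $\alpha_l=\sigma_l\xi_l/g$ and $\beta_l=\sigma_l\xi'_l/g$. They use two bits to report whether these vectors are admissible. If both are, they run the assessment scheme on the resulting system. By (14) and (15), they decide the promise problem with error at most $1/3+2/100<2/5$.

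The scheme therefore costs at least $cb/g^2-2$ bits. By (16), this proves (ii) after decreasing $c$ and $\eta_0$. ∎

### D. Proof of Theorem 3

The first lemma turns a margin into a lower bound on $|\Delta|$.

**Lemma 4.** *Suppose that a system has at most $k$ generators, satisfies $\kappa_i\le\kappa$ with $\kappa>1$, and is $\eta$-stable with $\eta\le1$. Then $|\Delta(\mathrm i\omega)|\ge(\eta/(96\kappa^2))^k$ for all real $\omega\ne0$.*

*Proof.* Let $\mathcal J=\{i:T_i|\omega|\le2\kappa\}$. Let $\Phi(\zeta)$ be $\Delta(\mathrm i\omega)$ with $K_i$ replaced by $(1+\zeta)K_i$ for $i\in\mathcal J$. This is a polynomial of degree at most $k$. Since $|K_i|\le1/2$ outside $\mathcal J$ and $\|W\|\le1$, we have $|\Phi(-1)|\ge2^{-k}$.

Let $|\zeta|\le\zeta_0=\eta/(24\kappa^2)$. For $i\in\mathcal J$, put $y=T_i\omega$. The modified row $i$ of (3) is a nonzero multiple of the row of a generator with real parameters $m_i',d_i'$, defined by

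$$\frac{d_i'}{d_i}+\mathrm iy\frac{m_i'}{m_i}=\frac{1+\mathrm iy}{1-\mathrm i\zeta y}.$$

The right side is within $6\kappa|\zeta||y|$ of $1+\mathrm iy$. Hence both ratios are within $\eta/2$ of $1$, and $\eta$-stability gives $\Phi(\zeta)\ne0$.

Every root $\zeta_l$ of $\Phi$ therefore has $|\zeta_l|>\zeta_0$. It follows that

$$|\Phi(0)|=|\Phi(-1)|\prod_l\frac{|\zeta_l|}{|1+\zeta_l|}\ge2^{-k}(\zeta_0/2)^k.\qquad∎$$

The second lemma compresses a transfer function with an error proportional to its distance from the unit circle. Let $\mathcal F_\Omega$ be the set of countable convex combinations of nonempty finite products of factors $1/(1+\tau s)$ with $\tau\ge1/\Omega$. Call $\{\mathrm i\omega:1/\Omega\le|\omega|\le\Omega\}$ the *band*.

**Lemma 5.** *Let $\epsilon\le1/100$, let $\Omega\ge1/\epsilon$ be a power of two, and put $Z=\Omega^5$. Every $f\in\mathcal F_\Omega$ satisfies $|f|\le1-1/Z$ on the band. One can assign to each $f$ a label of $O(\epsilon^{-2}\log^3\Omega)$ bits such that any $f,\tilde f$ with equal labels satisfy*

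$$|f-\tilde f|\le32\epsilon\,(1-|f|)\quad\text{on the band.}$$

*Proof.* On the band, $|f|\le(1+\Omega^{-4})^{-1/2}\le1-1/Z$. Outside the disc $|s+\Omega|\le\Omega$, every factor is analytic and has modulus at most $1$, and so does every power $f^r$. The band is at distance at least $1/(3\Omega^3)$ from this disc. By Cauchy's estimate, the derivative of $f^r$ is at most $3\Omega^3$ on the band.

Let $r\in\{1,2,4,\dots,Z\}$. The function $f^r$ is the Laplace transform of a probability distribution. Consider the grid of band frequencies in $(2\pi/Z)\mathbb Z$, which has at most $\Omega^6$ points. By Hoeffding's inequality and a union bound, there are $O(\epsilon^{-2}\log\Omega)$ sample times $t$ whose average of $e^{-\mathrm i\omega t}$ is within $\epsilon/8$ of $f^r(\mathrm i\omega)$ on the grid.

Reduce these times modulo $Z$, which changes nothing on the grid. Round them to multiples of $1/Z$, which adds at most $\Omega/Z\le\epsilon/8$ to the error. Each time now takes $O(\log\Omega)$ bits. The label consists of these lists for all $r$.

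If $f$ and $\tilde f$ have equal labels, then $|f^r-\tilde f^r|\le\epsilon/2$ on the grid. The derivative bound then gives $|f^r-\tilde f^r|\le\epsilon$ on the band.

Fix a point of the band. If $|f|\le1/2$ there, the case $r=1$ proves the claim. Otherwise, let $r\le Z$ be the largest power of two with $r(1-|f|)\le1/2$, and put $\lambda=\tilde f/f$. For $j=1,2,4,\dots,r$, we have $|f|^j\ge1/2$ and hence $|\lambda^j-1|\le2\epsilon$. The principal logarithm of $\lambda^j$ therefore doubles whenever $j$ doubles. Thus $|\log\lambda|\le4\epsilon/r$, and

$$|f-\tilde f|\le|\lambda-1|\le8\epsilon/r\le32\epsilon(1-|f|).\qquad∎$$

Now put $\epsilon=\frac1{100}(\eta/(192\kappa^3))^k$, and let $\Omega$ be the least power of two with $\Omega\ge\kappa N^3/\epsilon$. We allow $q$ tie lines.

**Step 1: The message.** Let $\mathcal P$ be the set of terminal buses and tie-line ends in area 2, so that $|\mathcal P|\le k+q$. Eliminate the other load buses of area 2. For $i,j\in\mathcal P$, this subtracts from entry $(i,j)$ of $sD+L$ the function

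$$F_{ij}(s)=\sum w_{il_1}\prod_{e=1}^{r}\frac{w_{l_el_{e+1}}}{L_{l_el_e}+sd_{l_e}}.$$

The sum is the Neumann series over walks $i,l_1,\dots,l_r,l_{r+1}=j$ with $r\ge1$ whose interior buses are eliminated.

Put $\mu_{ij}=F_{ij}(0)$. Either $F_{ij}=0$, or $N^{-4N}\le\mu_{ij}\le N^2$. In the latter case $f_{ij}=F_{ij}/\mu_{ij}$ belongs to $\mathcal F_\Omega$, since $d_l/L_{ll}\ge N^{-3}$.

Area 2 sends:

- the exact entries of $M$, $D$ and $L$ on its retained buses;
- the list of pairs with $F_{ij}\ne0$;
- for each such pair, the integer $\lfloor Z^2\ln\mu_{ij}\rfloor$ and the label of $f_{ij}$.

The length of the message is

$$O\big((k+q)^2\epsilon^{-2}\log^3\Omega\big)\le q^2(C/\eta)^{2k}\log^3(N/\eta).$$

Area 1 accepts if every system of the class that is consistent with its data and the message is stable. It thus accepts only stable systems.

It remains to show that it accepts every $\eta$-stable system. Take such a system and any other consistent system, whose quantities we mark with tildes. We must show that the second system is stable.

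**Step 2: A bounded analytic extension.** Fix $s$ in the band. Let $L(\xi)$ be the principal submatrix of $L$ on all retained buses of both areas, with $\mu_{ij}\xi_{ij}$ subtracted from entry $(i,j)$. Here the $\xi_{ij}$ are free variables with $|\xi_{ij}|\le1$. The matrix $sD+L(\xi)$ is strictly diagonally dominant.

When all $\xi_{ij}=1$, the matrix $L(\xi)$ is a Schur complement of $L$. It then has zero row sums, and the restriction of $\pi$ is a left null vector. For general $\xi$, with sums over retained buses, it follows that

$$
\begin{aligned}
\operatorname{Re}x^*\Pi L(\xi)x={}&\tfrac12\sum\pi_iw_{ij}|x_i-x_j|^2\\
&+\tfrac12\sum\pi_i\mu_{ij}\big(|x_i|^2+|x_j|^2-2\operatorname{Re}(\xi_{ij}\bar x_ix_j)\big)\ \ge\ \|\nabla x\|^2.
\end{aligned}
$$

The generator rows are unchanged. The argument of (4)–(5) therefore gives $\|W\|\le1$ when $L$ is replaced by $L(\xi)$. The corresponding determinant $\Delta[\xi]$ is analytic on the open unit polydisc, and $|\Delta[\xi]|\le(2\kappa)^k$.

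**Step 3: Comparison on the band.** We have $\Delta(s)=\Delta[\xi]$ and $\tilde\Delta(s)=\Delta[\tilde\xi]$, where

$$\xi_{ij}=f_{ij}(s),\qquad\tilde\xi_{ij}=(\tilde\mu_{ij}/\mu_{ij})\tilde f_{ij}(s).$$

The messages agree, so $|\tilde\mu_{ij}/\mu_{ij}-1|\le2/Z^2\le\epsilon/Z$. With Lemma 5, this gives

$$|\tilde\xi_{ij}-\xi_{ij}|\le33\epsilon(1-|\xi_{ij}|).$$

The function $\lambda\mapsto\Delta[\xi+\lambda(\tilde\xi-\xi)/(33\epsilon)]$ is thus analytic on the unit disc and bounded by $(2\kappa)^k$. The Schwarz lemma and Lemma 4 give

$$|\tilde\Delta(s)-\Delta(s)|\le66\epsilon(2\kappa)^k<\Big(\frac\eta{96\kappa^2}\Big)^k\le|\Delta(s)|.$$

**Step 4: Conclusion.** In both systems, $n\tau_{\max}\le N^3$ and $T_{\min}\ge N^{-2}$. For $s\in\mathbb H$ with $0<|s|\le1/\Omega$ or $|s|\ge\Omega$, (6) gives $\|WK\|\le\epsilon$. Both determinants are then within $(1+\epsilon)^k-1<1/4$ of $1$.

The functions $\Delta$ and $\tilde\Delta$ are rational and bounded on $\mathbb H$, and both tend to $1$ at the origin. We have shown that $|\tilde\Delta-\Delta|<|\Delta|$ on the boundary of every large right half-disc. Since $\Delta$ has no zero in $\mathbb H$, Rouché's theorem shows that $\tilde\Delta$ has none. By Lemma 1, the second system is stable. ∎
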